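\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Place}{\mathrm{Place}}

\begin{document}

\title{A Short Proof for Online Cycle-Free Placement of Tree Applications on Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge computing system must spread the components of each arriving application over a hierarchy of servers while keeping node and link loads low. Wang, Zafer, and Leung studied this problem for tree applications that never depart, on a physical tree with $N$ nodes and a constant number of resource types. Both the algorithm and the offline optimum use cycle-free placements, in which each component lies at or below the position of its parent. They obtained a competitive ratio of $O(\log^{1+H}N)$, where $H$ is the largest number of branching components without a prescribed position on a root-to-leaf path. We give a simpler proof of a stronger bound in the same model. Our algorithm keeps their recursion but makes every decision by minimizing one fixed sum of powers of the loads. One inequality, with a three-line proof, handles both the recursion and the online arrivals, and no estimate of the optimum is needed. The competitive ratio is $O((1+H)\log N)$, and an application with $V$ nodes is placed in $O(V^2N^{2+H})$ time and $O(V(V+N))$ space.
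\end{abstract}

\section{Introduction}

Edge computing places small servers between mobile users and a central cloud. An application consists of communicating components, and the choice of a server for each component determines the load on both servers and links. Since applications arrive over time, these choices must be made without knowledge of future demand.

Wang, Zafer, and Leung \cite{WZL} modeled the applications and the physical system as trees, and gave online algorithms with provable bounds on the maximum load. The purpose of this paper is to reach their main results by a shorter argument.

\subsection{Motivating Example}

Suppose that a splitter sends video frames to $N$ workers of unit demand, and that $N$ identical servers are idle. If we price the servers once and send every worker to a cheapest one, all workers may end up on the same server. Prices must therefore be updated from one worker to the next. The splitter can then be positioned by trial: try each position, place the workers in turn, and keep the best outcome.

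If the workers are splitters themselves, the trials are nested. The question is how much each level of nesting costs. In \cite{WZL}, a level multiplies the competitive ratio by $O(\log N)$. Here it adds $O(\log N)$.

\subsection{Related Work}

Bansal, Lee, Nagarajan, and Zafer \cite{BLNZ} used a linear program of size $N^{O(D)}$ to place trees with $D$ levels on general networks. For equal application lifetimes, their competitive ratio is $O(D^2\log(ND)\log N)$. Rounding of strong relaxations also gives offline guarantees for paths with vector costs \cite{LXZ,MOT} and for dynamic programs with packing constraints \cite{BLR}.

The proof in \cite{WZL} avoids linear programming. It starts with a dynamic program for chains and then has three stages. First, it adapts the potential of Aspnes et al.\ \cite{AAFPW}, which combines online and offline loads and needs an estimate of the optimum. Second, it maintains this estimate by detecting failures, doubling, and restarting. Third, it gives each recursion level its own scale and reapplies the first stage at every level. We know of no later simplification of this proof.

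The ideas that we use have clear precedents. Greedy minimization of a sum of $p$th powers comes from online load balancing \cite{AAGKKV,Car}, and taking $p$ logarithmic to control the maximum load is standard. Losing an additive one per recursion level is the pattern of the recursive greedy analysis of Chekuri and P\'al \cite{CP} for submodular maximization. The closest work in technique is that of Kamali and Seyed-Javadi \cite{KS} on offline directed telephone multicast. They combine recursive greedy covering with an exponential load potential scaled by a guess of the optimum. They price the optimal solution at the current loads, and pay a factor linear in the recursion depth for changes in the prices. We use the same principle and do not claim it as new. Our contribution is a short form of it that needs no guess and gives the whole online placement result.

\subsection{Our Approach}

From \cite{WZL} we keep the splitting into branches, the use of dynamic programming on chains, and the enumeration of junction positions. We replace the objective function by a single one that is the same at every level and at every time.

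The analysis bounds the increase of this function by the price of the optimal placement, evaluated at the loads \emph{before} a recursive call. All trials in a call start from the same loads, so a bound for one trial passes at once to the best trial. We then show that performing several steps in a row lowers the coefficient in this bound by one. This applies to the children of a junction, and equally to the sequence of arrivals. It takes the place of all three stages above.

\subsection{Main Results}

We work in the model of \cite{WZL}: all graphs are rooted trees, applications never depart, and both the algorithm and the optimum are restricted to cycle-free placements. The physical tree has $N$ nodes, $L$ links, and a constant number $K$ of resource types per node. A \emph{junction node} is an application node with at least two children. Let $H$ be the largest number of junction nodes without pre-specified placement on a root-to-leaf path of any application. For a constant $\gamma>1$, set
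\begin{equation}\label{eq:param}
m=NK+L,\quad p=\ln\frac{\gamma m}{\gamma-1},\quad
\beta=\frac{p}{\ln(1+1/\gamma)}.
\end{equation}
This $\beta=O(\log N)$ is the parameter used in \cite{WZL}. We prove the following, with complexities given per application of $V$ nodes.
\begin{enumerate}
\item A single linear application can be placed optimally in $O(V^2N^2)$ time and $O(VN)$ space.
\item For every $H\ge0$, tree applications can be placed online, deterministically, with competitive ratio
\[
\mathrm{e}(1+H)\beta<4\beta^{1+H},
\]
in $O(V^2N^{2+H})$ time and $O(V(V+N))$ space.
\end{enumerate}
The main result of \cite{WZL} has ratio $4\beta^{1+H}$, time $O(V^3N^{2+H})$, and space $O(VN^{1+H}(V+N))$. Item 2 thus implies it, including its constant and the separately treated case $H=0$. The proofs of both items use no external results.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:chain} treats chains, and Section~\ref{sec:tree} treats trees. Section~\ref{sec:disc} discusses variants and tightness, and Section~\ref{sec:concl} concludes.

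\section{Problem Formulation}\label{sec:model}

\subsection{Definitions}

\textbf{Physical Graph:} The physical graph is a rooted tree with $N\ge2$ nodes; for $N=1$ there is nothing to decide. Each node has $K\ge1$ resources and each link has one. As in \cite{WZL}, a node $n$ may have a dummy link $(n,n)$, which we count in $L$. There are $m=O(N)$ resources, indexed by $r$. Since $m\ge3$, we have $p>1$.

\textbf{Application Graph:} An application is a rooted tree. Some of its junction nodes may come with a pre-specified physical node. For uniformity, we give the application root an artificial parent, fixed at the physical root. This parent and its edge have zero cost.

\textbf{Costs:} Placing node $v$ on $n$ adds $d_{v\to n,k}$ to the load of resource $k$ at $n$. An application edge $e$ adds $b_{e\to l}$ to each link $l$ on the path between the positions of its ends. If the positions coincide, it uses the dummy link there, if any. All costs lie in $[0,\infty]$, and an infinite cost forbids an assignment.

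\textbf{Mapping:} A mapping $\pi$ from application nodes to physical nodes is \emph{cycle-free} if, whenever $w$ is a child of $v$, the node $\pi(w)$ equals $\pi(v)$ or is a descendant of it. Its \emph{load} is the vector of the total costs it puts on the $m$ resources. It is \emph{feasible} if it is cycle-free, respects the pre-specified placements, and has finite load. We assume that every application has a feasible mapping. Inequalities between vectors are coordinatewise.

\subsection{Objective Function}

Each application must receive a permanent feasible mapping when it arrives. The goal is to minimize $\max_r x_r$, where $x$ is the sum of the loads of all applications. We write $\OPT$ for the smallest value attainable by feasible mappings when the whole sequence is known. An algorithm is $\rho$-competitive if it always achieves $\max_r x_r\le\rho\cdot\OPT$.

Our online algorithm makes its decisions using
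\begin{equation}\label{eq:F}
F(x)=\sum_r x_r^p .
\end{equation}
In complexity bounds, arithmetic operations and powers take unit time, as exponentials do in \cite{WZL}.

\section{Basic Assignment Unit: Placement of a Chain}\label{sec:chain}

A \emph{chain} of length $s\ge1$ is a downward path $v_0,v_1,\dots,v_s$ in an application. Its load consists of the costs of its $s$ edges and of $v_1,\dots,v_s$. Given the positions of its ends, a chain can be placed exactly.

\begin{proposition}\label{prop:chain}
\textbf{(Chain Placement):} Let $x$ be the current load, and let $n'$ be in the physical subtree rooted at $n$. In $O(s^2N)$ time and $O(sN)$ space, we can find a feasible mapping of the chain with $v_0$ at $n$ and $v_s$ at $n'$ whose load $y$ minimizes $F(x+y)$, or report that none is feasible.
\end{proposition}

\begin{proof}
Let $n=n_1,\dots,n_q=n'$ be the physical path, and let $j_t$ count the nodes among $v_1,\dots,v_s$ placed on $n_1,\dots,n_t$. Cycle-free mappings correspond to sequences
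\[
0=j_0\le j_1\le\dots\le j_{q-1}<j_q=s.
\]
Node $n_t$ receives $v_{j_{t-1}+1},\dots,v_{j_t}$. For $t<q$, the link $(n_t,n_{t+1})$ carries just the edge $(v_{j_t},v_{j_t+1})$. Group this link with the resources and dummy link of $n_t$. The increase of $F$ on group $t$ is then a function $c_t(j_{t-1},j_t)$, possibly infinite.

The groups are disjoint, so their increases add. The least total increase is therefore $A_q(s)$, where $A_0(0)=0$, $A_0(j)=\infty$ for $j>0$, and
\begin{equation}\label{eq:dp}
A_t(j)=\min_{0\le i\le\min\{j,s-1\}}\{A_{t-1}(i)+c_t(i,j)\},
\end{equation}
with $j<s$ for $t<q$ and $j=s$ for $t=q$. There are $O(sN)$ table entries and $O(s^2N)$ terms. Each term takes constant time if we keep running sums of costs as $j$ grows. Backtracking gives the mapping.
\end{proof}

\emph{Remark:} For a single linear application, take $x=0$ and let $v_0$ be the artificial parent. Let $c_t$ be the largest load in group $t$, and replace the addition in (\ref{eq:dp}) by a maximum. Trying every $n'$ then minimizes the maximum load in $O(V^2N^2)$ time and $O(VN)$ space. This proves item 1 of the main results.

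\section{Online Placement Algorithm for Tree Applications}\label{sec:tree}

\subsection{Algorithm Design}

\textbf{How to Split an Application:} Call the artificial parent and the pre-specified junction nodes \emph{anchors}. Each edge from an anchor to a child starts a \emph{branch}, which extends downward until it reaches leaves or anchors. An anchor reached in this way is a leaf of that branch. Its node costs are charged to that branch, and are set to infinity away from its prescribed position.

Branches meet only at anchors. A feasible mapping of the application is thus an independent choice of a feasible mapping for each branch, and the loads add. From now on, children, leaves, subtrees, and junction nodes are understood within a branch. Every downward path in a branch contains at most $H$ junction nodes.

\textbf{How to Place Each Branch:} The function $\Place(v,n,x)$ in Algorithm~\ref{alg:place} places the subtree of $v$, including the edge entering $v$. Here $n$ is the position of the parent of $v$, and $x$ is the current load. A trial is dropped if its chain is infeasible or one of its recursive calls returns nothing. A call returns nothing if all its trials are dropped.

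\begin{algorithm}[t]
\caption{$\Place(v,n,x)$}\label{alg:place}
\begin{algorithmic}[1]
\STATE Walk down from $v$ to the first leaf or junction node $u$ (possibly $u=v$)
\FORALL{$n'$ in the physical subtree rooted at $n$}
\STATE Start a \emph{trial} from load $x$: place the chain from the parent of $v$ (at $n$) to $u$ (at $n'$) by Proposition~\ref{prop:chain}
\STATE $z\leftarrow x+{}$the load of this chain
\FORALL{children $w$ of $u$}
\STATE $z\leftarrow\Place(w,n',z)$
\ENDFOR
\ENDFOR
\STATE \textbf{return} the final load $z$ of a trial with smallest $F(z)$, together with its mapping
\end{algorithmic}
\end{algorithm}

The online algorithm starts with $x=0$. For each branch of each arriving application in turn, it sets $x\leftarrow\Place(v,n,x)$ and commits to the returned mapping. Here $v$ is the top node of the branch and $n$ is the position of the anchor above it. The algorithm uses neither $H$ nor $\OPT$.

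\subsection{Complexity and Competitive Ratio}

An application is divided into at most $V$ chains, whose lengths sum to $V$. Each chain has at most $H$ junction nodes above it in its branch. It is therefore handled by at most $N^H$ calls, each with at most $N$ trials. Apart from recursive calls, a trial on a chain of length $s$ takes $O(s^2N+V)$ time. Summing over chains, the \emph{time-complexity is $O(V^2N^{2+H})$}.

At most $1+H\le V$ calls are active at once, where $H$ refers to the current application. Each stores $O(V+N)$ numbers. The costs and the one active table (\ref{eq:dp}) take $O(VN)$ space. Hence the \emph{space-complexity is $O(V(V+N))$}.

For the competitive ratio, we define
\[
g=\gamma+H,\qquad T=\frac{p}{\ln(1+1/g)},\qquad \phi(t)=t^p+T^p .
\]
We view $\phi(t)$ as the unit price of a resource with load $t\ge0$. It is increasing and convex, and
\begin{equation}\label{eq:diff}
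F(x')-F(x)=\sum_r\bigl(\phi(x'_r)-\phi(x_r)\bigr).
\end{equation}
Since $Tt^{p-1}\le\max\{t,T\}^p\le\phi(t)$, we have $\phi'\le(p/T)\phi$. Thus $\phi(t+1)\le \mathrm{e}^{p/T}\phi(t)=(1+1/g)\phi(t)$, and convexity gives
\begin{equation}\label{eq:step}
g\bigl(\phi(t+\delta)-\phi(t)\bigr)\le\delta\,\phi(t)
\qquad(0\le\delta\le1).
\end{equation}

Call an update from load $x$ to load $x'\ge x$ \emph{$c$-efficient} for a vector $y\ge0$ if
\begin{equation}\label{eq:eff}
c\bigl(F(x')-F(x)\bigr)\le\sum_r y_r\,\phi(x_r).
\end{equation}
This property is preserved when $c$ is decreased. The next inequality is the core of the proof.

\begin{proposition}\label{prop:seq}
\textbf{(Consecutive Updates):} Let $x=x^0\le x^1\le\dots\le x^k=x'$, where the update from $x^{j-1}$ to $x^j$ is $c$-efficient for $y^j$. If $y=\sum_j y^j\le\mathbf{1}$, then the update from $x$ to $x'$ is $(c-1)$-efficient for $y$.
\end{proposition}

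\begin{proof}
Sum (\ref{eq:eff}) over the updates, and use $\phi(x^{j-1}_r)\le\phi(x'_r)$. This gives
\begin{align*}
&c\bigl(F(x')-F(x)\bigr)\le\sum_r y_r\phi(x'_r)\\
&\qquad=\sum_r y_r\phi(x_r)+\sum_r y_r\bigl(\phi(x'_r)-\phi(x_r)\bigr)\\
&\qquad\le\sum_r y_r\phi(x_r)+F(x')-F(x),
\end{align*}
where the last step uses $y\le\mathbf{1}$ and (\ref{eq:diff}).
\end{proof}

We apply it first to the children of a junction node.

\begin{proposition}\label{prop:branch}
\textbf{(Subtree Placement):} Suppose that every downward path starting at $v$ contains at most $h\le H$ junction nodes. Suppose also that, with the parent of $v$ at $n$, the subtree of $v$ and its entering edge have a feasible mapping $\pi^o$ with load $y\le\mathbf{1}$. Then, for every $x\ge0$, the call $\Place(v,n,x)$ returns a feasible mapping, and its update is $(g-h)$-efficient for $y$.
\end{proposition}

\begin{proof}
We use induction on $h$. Consider the trial with $n'=\pi^o(u)$. Write $y=y^0+y^1+\dots+y^k$, where $y^0$ is the load of the chain under $\pi^o$, and $y^j$ is that of the subtree of the $j$th child of $u$ with its entering edge.

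The restriction of $\pi^o$ to the chain is a candidate in Proposition~\ref{prop:chain}. After the chain is placed, we therefore have $F(z)\le F(x+y^0)$. By (\ref{eq:diff}) and (\ref{eq:step}), this update is $g$-efficient for $y^0$. If $u$ is a leaf, as it must be when $h=0$, this is the entire trial.

Otherwise, $u$ is a junction node and $h\ge1$. Since $u$ is at $\pi^o(u)$, the induction hypothesis applies to each recursive call. The $j$th call succeeds and is $(g-h+1)$-efficient for $y^j$. The chain update is also $(g-h+1)$-efficient for $y^0$, so Proposition~\ref{prop:seq} applies.

In both cases, this trial succeeds and is $(g-h)$-efficient for $y$. The returned trial starts from the same $x$ and ends with no larger value of $F$. As $g-h>0$, it also satisfies (\ref{eq:eff}) with $c=g-h$.
\end{proof}

Applying the same inequality to the arrivals completes the proof of item 2.

\begin{proposition}\label{prop:ratio}
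\textbf{(Competitive Ratio):} In the model of Section~\ref{sec:model}, the online algorithm is $\mathrm{e}(1+H)\beta$-competitive. Moreover, $(1+H)\beta\le\beta^{1+H}$, so this ratio is less than $4\beta^{1+H}$.
\end{proposition}

\begin{proof}
Fix any $J>\OPT$ and measure all costs in units of $J$. This multiplies $F$ by a positive constant, so it changes no decision of the algorithm. The total load $y$ of an optimal offline solution now satisfies $y\le\mathbf{1}$.

By Proposition~\ref{prop:branch} with $h=H$, the update for each branch is $\gamma$-efficient for the load of that branch in the optimal solution. These loads sum to $y$. By Proposition~\ref{prop:seq}, the whole run, from $0$ to the final load $x$, is $(\gamma-1)$-efficient for $y$. Hence
\begin{equation}\label{eq:final}
(\gamma-1)\bigl(F(x)-F(0)\bigr)\le m\,\phi(0).
\end{equation}
Since $F(0)=0$, $\phi(0)=T^p$, and $m/(\gamma-1)\le\mathrm{e}^p$, we get $\max_r x_r\le F(x)^{1/p}\le\mathrm{e}T$. Letting $J$ decrease to $\OPT$ shows that the algorithm is $\mathrm{e}T$-competitive.

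It remains to compare constants. Bernoulli's inequality gives
\[
(1+1/g)^{1+H}\ge1+\frac{1+H}{\gamma+H}\ge1+1/\gamma,
\]
so $T\le(1+H)\beta$. Both $m$ and $\gamma/(\gamma-1)$ exceed $1+1/\gamma$, so $\beta>2$ by (\ref{eq:param}). Therefore $1+H\le2^H\le\beta^H$.
\end{proof}

\section{Discussion}\label{sec:disc}

\textbf{What If a Reference Cost Is Given?} Propositions 3 and 5 of \cite{WZL} bound the load by $\beta^{1+H}\hat J$ when a positive $\hat J\ge\OPT$ and the value of $H$ are supplied. Our argument gives this guarantee too. Measure costs in units of $\hat J$, and run the algorithm with $F(x)=\sum_r\phi(x_r)$, where now $\phi(t)=(1+1/g)^t$. This $\phi$ is increasing and satisfies (\ref{eq:diff}) and (\ref{eq:step}), which is all that was used to derive (\ref{eq:final}). That inequality now reads $F(x)\le\gamma m/(\gamma-1)=\mathrm{e}^p$. In the original units, every load is at most $T\hat J\le(1+H)\beta\hat J\le\beta^{1+H}\hat J$.

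\textbf{Must the Physical Graph Be a Tree?} The physical tree and the cycle-free restriction serve only to place long chains exactly. Consider instead any connected simple physical graph, with no cycle-free restriction, where each application edge is routed on one path. In Algorithm~\ref{alg:place}, always take $u=v$, and let $n'$ range over all physical nodes. The chain is now a single edge, and a shortest path with link lengths $(x_l+b_{e\to l})^p-x_l^p$ replaces Proposition~\ref{prop:chain}. The other proofs are unchanged if every non-leaf node is counted as a junction node. For tree applications with at most $D$ levels that never depart, this gives ratio $\mathrm{e}D\beta=O(D\log N)$ in time $N^D\,\mathrm{poly}(V,N)$ per application. This is smaller than the ratio of \cite{BLNZ}, although that work also handles departures.

\textbf{Is the Ratio Tight?} Azar, Naor, and Rom \cite{ANR} considered unit jobs, each restricted to a given subset of $N$ machines. They showed that every online algorithm has competitive ratio $\Omega(\log N)$ for the maximum load. Such jobs are one-node applications with costs in $\{1,\infty\}$. For bounded $H$, Proposition~\ref{prop:ratio} is therefore optimal up to a constant factor, which answers the tightness question of \cite{WZL} in that case. We do not know whether the factor $1+H$ can be removed within the same running time.

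\section{Conclusions}\label{sec:concl}

We have reproved the main results of \cite{WZL} on cycle-free tree-to-tree placement, using one objective function for all online decisions and one inequality for consecutive updates. The sequence of arrivals behaves like one more junction node, and each level lowers the coefficient in (\ref{eq:eff}) by one. This removes doubling and level-dependent scales, and improves the competitive ratio from $O(\log^{1+H}N)$ to $O((1+H)\log N)$. As in \cite{WZL}, the running time is exponential in $H$.

\end{document}
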